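# How many nonlinear terms survive reduced RLT in sparse polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced RLT uses the linear equations of a polynomial program to express some of its monomials linearly in terms of others. We bound from below the number of nonlinear monomials that must remain. The bounds hold for every choice of multipliers and every consistent linear system that forces no variable to zero. Out of $k$ monomials of degree at most $q$, at least $\Phi(k,q)-d-1$ remain, where $d$ is the dimension of the solution space and $\Phi$ is given explicitly by the matroid of the system. For every such system and all admissible $k$ and $q$, we construct a program that leaves at most $\Phi(k,q)$ monomials, up to a factor depending only on the number of variables. A second bound, suited to low degree and many variables, determines the smallest possible surviving fraction up to a factor depending only on $q$.

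**Keywords:** polynomial programming, reformulation, RLT, sparsity, matroid, Brascamp–Lieb inequality.

## 1 Introduction

Consider the polynomial program

$$\min\{f(x)\mid g(x)\le 0,\ Ax=b,\ x^L\le x\le x^U\},\tag{1}$$

where $x\in\mathbb R^n$, the polynomials $f,g$ have degree at most $q\ge2$, and $A$ is an $m\times n$ matrix of rank $m$. Let $X=\{x\mid Ax=b\}$ and $d=n-m$. We assume throughout that no variable vanishes identically on $X$, since such variables can be deleted.

The reduced Reformulation-Linearization Technique (rRLT) multiplies the equations $Ax=b$ by monomials and uses the linearized products to replace nonlinear terms. It was developed for quadratic programs in [2, 3] and extended to polynomials in [1, 4]. If every monomial occurs in (1), it leaves $\binom{d+q}{q}-d-1$ nonlinear terms. For sparse programs, Cafieri, Hansen, Létocart, Liberti and Messine [1, Sect. 4] select the products with a bipartite matching algorithm, and observe that fewer terms may then be replaced. We ask how many terms the best possible selection can replace, in the most favourable program with $k$ monomials.

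We give two answers. First, for each system $Ax=b$ we determine the least number of surviving terms as a function of $k$ and $q$, up to constants depending only on $n$ (Thms. 3.5 and 3.7). In particular, each system has an explicit exponent $\gamma$ such that any $k$ monomials span a space of dimension at least $k^\gamma$ on $X$, and no larger exponent is valid. Second, each system has an explicit ratio $\rho$ such that at least $\rho^qk$ terms survive. The fraction $\rho^q$ is best possible up to a factor depending only on $q$ (Cor. 4.2). These results count the terms left by linear deductions from $Ax=b$. They do not cover deductions from bounds or integrality, and they do not measure the strength of a relaxation.

The closest earlier results assume that the equations are generic. In that case Green's hyperplane restriction theorem [5] gives the exact minimum dimension of the restriction of $k$ independent forms of the same degree. Caviglia [6] weakened the genericity assumption. Draisma, Kahle and Wiersig [7] determined the fewest terms in a polynomial vanishing on a very general subspace. The equations of optimization models are seldom generic, and the generic bound already fails for two simplex constraints (Sect. 5). We know of no earlier bound that has the correct order for every system.

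The main step is an inequality for transcendence degrees with a parameter $\lambda\in[0,1]$ (Prop. 3.2). Its case $\lambda=1/2$ follows from the amoeba dimension formulas in [8, 9], but we need all values of $\lambda$. We turn this inequality into a bound for finite sets by means of the discrete Brascamp–Lieb inequality of Christ, Demmel, Knight, Scanlon and Yelick [10].

We identify a monomial $x^\alpha$ with its exponent vector and write $|\alpha|$ for its degree. For a vector $v$ and an index set $S$, we let $v(S)=\sum_{i\in S}v_i$. Constants in $O(\cdot)$ may depend on $n$, and on nothing else, except in Sect. 5, where they are absolute.

Sect. 2 defines the number of surviving terms. Sect. 3 treats arbitrary degree and Sect. 4 bounded degree. Sect. 5 contains examples. The proofs are in the appendix.

## 2 Nonlinear terms left by rRLT

Let $\mathcal M_q=\{\alpha\in\mathbb N^n\mid 2\le|\alpha|\le q\}$, and let $\beta\subseteq\mathcal M_q$ be the set of nonlinear monomials of (1). Linearization replaces each nonlinear $x^\alpha$ by a variable $w_\alpha$, with defining constraint $w_\alpha=x^\alpha$. We put $w_0=1$ and $w_{\mathbf 1_j}=x_j$, where $\mathbf 1_j$ is the $j$-th unit vector. The product of row $i$ with $x^\alpha$ gives the rRLT constraint

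$$\sum_{j\le n}a_{ij}w_{\alpha+\mathbf 1_j}=b_iw_\alpha.\tag{2}$$

An *rRLT reformulation* uses $Ax=b$, any finite set of constraints (2), and the defining constraints of a set $N$ of nonlinear monomials. The linear equations must determine every $w_\alpha$ with $\alpha\in\beta$ from $x$ and $(w_\alpha)_{\alpha\in N}$. We allow multipliers of any degree, and $N$ need not be contained in $\beta$.

**Definition 2.1.** *Let $\kappa(\beta)$ be the least value of $|N|$ over all rRLT reformulations, and let*

$$\kappa(k,q)=\min\{\kappa(\beta)\mid\beta\subseteq\mathcal M_q,\ |\beta|=k\}.$$

*For any finite set $\beta$ of monomials, let $D(\beta)$ be the dimension of the span of their restrictions to $X$.*

**Lemma 2.2.** *The number $\kappa(\beta)$ is the dimension of the span of $\beta$ in the space of polynomial functions on $X$ modulo affine functions. In particular, $D(\beta)-d-1\le\kappa(\beta)\le D(\beta)$.*

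## 3 Programs of arbitrary degree

### 3.1 Partitions of the variables

We treat the constant $x_0=1$ as a further variable and let $E=\{0,\ldots,n\}$. For $S\subseteq E$, let $r(S)$ be the dimension of the span of the functions $x_i$, $i\in S$, on $X$. This is the rank function of a matroid without loops.

**Definition 3.1.** *For a partition $P$ of $E$ into nonempty blocks, let*

$$h(P)=\sum_{S\in P}(|S|-1),\qquad e(P)=\sum_{S\in P}(r(S)-1).$$

*Define*

$$\delta(\lambda)=\max_P\,\bigl(\lambda h(P)-e(P)\bigr),\qquad \Phi(k,q)=\max_{0\le\lambda\le1}\frac{k^\lambda}{(q+1)^{\delta(\lambda)}}.$$

To see why partitions matter, prescribe a degree of order $q$ in each block of $P$. There are about $q^{h(P)}$ monomials with these degrees, and on $X$ they span a space of dimension $O(q^{e(P)})$. We shall show that such sets, together with interpolations between two of them, are extremal up to constants.

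The partition into singletons gives $\delta\ge0$, and $\delta(0)=0$. Evaluating $\delta$ is a Dilworth truncation problem, so it takes polynomial time for rational data [11, 17].

### 3.2 The lower bound

Let $\ell_0,\ldots,\ell_n$ be the coordinate functions on the linear space $\{(x_0,x)\mid Ax=bx_0\}$. They are nonzero linear forms with rank function $r$. For $v\in\mathbb Z^E$ write $\ell^v=\prod_i\ell_i^{v_i}$.

We extend each exponent vector of degree at most $q$ by $\alpha_0=q-|\alpha|$. A homogeneous polynomial that vanishes where $\ell_0=1$ is zero. Hence $D(\beta)$ is also the dimension of the span of the forms $\ell^\alpha$, $\alpha\in\beta$.

For a subspace $H\subseteq\mathbb Q^E$, let $K_H$ be the field generated over $\mathbb R$ by the functions $\ell^v$, $v\in H\cap\mathbb Z^E$. Let $\tau(H)$ be its transcendence degree over $\mathbb R$.

**Proposition 3.2.** *For every subspace $H\subseteq\mathbb Q^E$ there is a partition $P$ of $E$ such that*

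$$\tau(H)-e(P)\ge0\qquad\text{and}\qquad\tau(H)-e(P)\ge\dim H-h(P).\tag{3}$$

*Consequently, $\tau(H)\ge\lambda\dim H-\delta(\lambda)$ for all $\lambda\in[0,1]$.*

As in [8], the proof splits $E$ in two and uses induction. There the split comes from the differential of the logarithm map. Here it comes from a valuation that is trivial on $K_H$.

Call an ordered partition $(T_1,\ldots,T_s)$ of $E$ *triangular* if no $\ell_i$ with $i\in T_j$ lies in the span of the forms indexed by $T_1\cup\dots\cup T_{j-1}$. Let $\Pi$ be the finite set of linear maps

$$\pi(v)=(v(T_1),\ldots,v(T_s))$$

arising from triangular partitions. The next two lemmas use standard ideas from tropical geometry [12, 13].

**Lemma 3.3.** *For every set $\beta$ of monomials of degree at most $q$ and every $\pi\in\Pi$, we have $D(\beta)\ge|\pi(\beta)|$.*

**Lemma 3.4.** *For every chain $H_1\subseteq\dots\subseteq H_t$ of subspaces of $\mathbb Q^E$ there is a single $\pi\in\Pi$ with $\dim\pi(H_j)\ge\tau(H_j)$ for all $j$.*

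We use [10, Thm. 1.4] in the following form. Let $\phi_j$ be finitely many linear maps on $\mathbb Q^E$ given by integer matrices, and let $s_j\ge0$. If $\dim H\le\sum_js_j\dim\phi_j(H)$ for every subspace $H$, then

$$|\beta|\le\prod_j|\phi_j(\beta)|^{s_j}\quad\text{for every nonempty finite }\beta\subseteq\mathbb Z^E.\tag{4}$$

The theorem is stated there for $s_j\le1$. Larger exponents are obtained by repeating a map.

**Theorem 3.5.** *Every set $\beta$ of $k\ge1$ monomials of degree at most $q$ satisfies $D(\beta)\ge\Phi(k,q)$.*

### 3.3 Programs attaining the bound

The construction needs two nested partitions. They belong to the principal sequence of partitions studied by Narayanan [11]; we include a proof of the property we use.

**Lemma 3.6.** *For every real $t\in[0,n]$ there are a partition $P'$, a partition $P$ refining it, and $\theta\in[0,1]$ such that*

$$t=(1-\theta)h(P)+\theta h(P'),\qquad\max_{0\le\lambda\le1}(\lambda t-\delta(\lambda))=(1-\theta)e(P)+\theta e(P').$$

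We take $t=\log_{q+1}k$. We then prescribe the degree exactly in each block of $P'$, and to within about $(q+1)^\theta$ in each block of $P$. A bounded number of such prescriptions supplies $k$ monomials.

**Theorem 3.7.** *There is a constant $C_n$, depending only on $n$, such that for all $q\ge2$ and $1\le k\le|\mathcal M_q|$ some $\beta\subseteq\mathcal M_q$ with $|\beta|=k$ has $D(\beta)\le C_n\Phi(k,q)$. Hence*

$$\Phi(k,q)-d-1\ \le\ \kappa(k,q)\ \le\ C_n\,\Phi(k,q).$$

Without a restriction on the degree, the answer is a single power of $k$.

**Corollary 3.8.** *Let*

$$\gamma=\min\Bigl\{\frac{r(S)-1}{|S|-1}\ \Big|\ S\subseteq E,\ |S|\ge2\Bigr\}.$$

*Every set $\beta$ of $k\ge1$ monomials has $D(\beta)\ge k^\gamma$. For every $k\ge1$, some set of $k$ nonlinear monomials has $D(\beta)=O(k^\gamma)$.*

## 4 Dealing with bounded degree

Because $C_n$ grows with $n$, Thm. 3.7 is informative when $q$ is large compared with $n$. Applications often have low degree and many variables, so we also give a bound with no loss depending on $n$.

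Call $I\subseteq\{1,\ldots,n\}$ a *nonbasis* if its complement indexes a basis of $A$. Let $\mathcal P$ be the convex hull of the incidence vectors of the nonbases. The monomials supported on one nonbasis are independent on $X$. Thus $\kappa(\beta)\ge\sum_{\alpha\in\beta}p^\alpha$ at every vertex $p$ of $\mathcal P$, where $0^0=1$. The right-hand side need not be convex in $p$, and it can vanish at every vertex while being positive elsewhere. The inequality nevertheless holds on the whole polytope.

**Theorem 4.1.** *For every $\beta\subseteq\mathcal M_q$ and every $p\in\mathcal P$,*

$$\kappa(\beta)\ge\sum_{\alpha\in\beta}p^\alpha.$$

The proof combines the scaling method of Barthe and Forster [14, 15] with Lieb's inequality [16]. The latter states that a positive semidefinite matrix with square diagonal blocks $B_1,\ldots,B_t$ has permanent at least $\prod_i\operatorname{per}B_i$.

**Corollary 4.2.** *Let*

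$$\rho=\min\Bigl\{\frac{r(S\cup\{0\})-1}{|S|}\ \Big|\ \varnothing\ne S\subseteq\{1,\ldots,n\}\Bigr\},$$

*and let $s$ be the size of a minimizing set. Then*

$$\rho^q\ \le\ \min_{\varnothing\ne\beta\subseteq\mathcal M_q}\frac{\kappa(\beta)}{|\beta|}\ \le\ \min\bigl\{q\cdot q!\,\rho^q,\ (\rho+q/s)^q\bigr\}.$$

The upper bound comes from the dense program on the minimizing set of variables. For fixed $q$ and large $s$, therefore, no sparsity pattern allows a noticeably larger fraction of terms to be replaced than this dense program does.

## 5 Examples

Table 1 lists the two parameters for three families of systems. Redundant equations are understood to be removed.

| System | $\gamma$ | $\rho$ |
|---|---|---|
| All $m\times m$ minors of $(A\ b)$ nonzero, $m<n$ | $1-m/n$ | $1-m/n$ |
| $x_1+x_2=1$, $x_3+\dots+x_n=1$, with $n\ge4$ | $1/2$ | $1/2$ |
| $x_{ij}+x_{jl}=x_{il}$ for $i<j<l\le t$, with $t\ge3$ | $2/(t+1)$ | $2/t$ |

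**Table 1.** The exponent of Cor. 3.8 and the ratio of Cor. 4.2.

In the first row, $\delta(\lambda)=\max\{0,\lambda n-d\}$. Hence $\Phi(k,q)=k^{d/n}$ for $k\le|\mathcal M_q|$, which is the order given by Green's theorem for generic equations.

In the second row any two circuits intersect, so a partition has at most one dependent block. This gives $\delta(\lambda)=\max\{0,\,2\lambda-1,\,n\lambda-n+2\}$ and, for $k\le|\mathcal M_q|$,

$$\Phi(k,q)=\max\Bigl\{\sqrt k,\ \bigl(k^{n-3}(q+1)^{4-n}\bigr)^{1/(n-2)}\Bigr\}.$$

The formula changes at $k=(q+1)^2$. Below this point as few as $O(\sqrt k)$ terms may survive, whereas two generic equations leave at least $k^{1-2/n}-n+1$.

If $A$ has $t$ disjoint bases, the average of their complements is a point of $\mathcal P$ with all entries at least $1-1/t$. By Thm. 4.1, no rRLT reformulation then reduces the number of nonlinear terms by more than a fraction $q/t$. For the $t\times t$ assignment constraints, symmetry gives a point of $\mathcal P$ with all entries $(1-1/t)^2$, and the fraction is at most $2q/t$.

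Finally, the selection rule in [1, Sect. 4] looks for more generated equations than new monomials. This surplus can overstate the gain. Take $n=2m$ and $q=3$ in the first row of Table 1. Using all products gives $n^3/4+O(n^2)$ equations, while $|\mathcal M_3|=n^3/6+O(n^2)$. For large $n$ the surplus therefore exceeds $|\beta|$ for every $\beta$. Yet at least $|\beta|/8$ nonlinear terms always remain.

## A Appendix: Proofs

Valuations take values in ordered abelian groups, with $\nu(0)=\infty$. We use two standard facts [18]. First, if $u_1,\ldots,u_t$ are algebraically independent over a field $K'$, then the lexicographically least exponent defines a valuation of $K'(u_1,\ldots,u_t)$. It is trivial on $K'$ and sends $u_j$ to $\mathbf 1_j\in\mathbb Z^t$. Second, a valuation extends to every larger field, possibly with a larger value group.

### A.1 Proof of Lemma 2.2

In an rRLT reformulation, each $w_\alpha$ with $\alpha\in\beta$ is an affine function of $x$ and $(w_\alpha)_{\alpha\in N}$ on the solution set of the linear equations. This set contains the points given by $x\in X$ and the true values of all monomials. Hence $N$ spans $\beta$ on $X$ modulo affine functions, and $|N|$ is at least the stated dimension.

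Conversely, choose $N\subseteq\beta$ forming a basis of that span. For each $\alpha\in\beta$, the monomial $x^\alpha$, minus an affine function and a combination of the monomials in $N$, vanishes on $X$. Every polynomial vanishing on $X$ lies in the ideal generated by the entries of $Ax-b$, as one sees by taking these entries as $m$ of the coordinates. The linearized identity therefore follows from $Ax=b$ and finitely many constraints (2).

The last assertion holds because the affine functions on $X$ form a space of dimension $d+1$. □

### A.2 Proof of Proposition 3.2

We prove (3) for every finite nonempty family $(\ell_i)_{i\in E}$ of nonzero real linear forms, by induction on $|E|$. Let $K$ be the field they generate over $\mathbb R$.

*Case 1: every ratio $\ell_i/\ell_j$ is algebraic over $K_H$.* This includes the case $|E|=1$. Take $P=\{E\}$. The ratios generate a field of transcendence degree $r(E)-1$, so $\tau(H)\ge e(P)$. If $\dim H\le|E|-1=h(P)$, this proves both inequalities. Otherwise $H=\mathbb Q^E$ and $\tau(H)=r(E)$, so both sides of the second inequality equal 1.

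*Case 2: some ratio is transcendental over $K_H$.* Then $K$ has a valuation $\nu$ that is trivial on $K_H$ and positive on this ratio. Put

$$\mu=\min_i\nu(\ell_i),\qquad T=\{i\mid\nu(\ell_i)=\mu\},\qquad F=E\smallsetminus T.$$

Both $T$ and $F$ are nonempty. Let $H_T$ consist of the vectors of $H$ supported on $T$, and let $H_F$ be the projection of $H$ to $\mathbb Q^F$. Then $\dim H=\dim H_T+\dim H_F$. We claim that

$$\tau(H)\ge\tau(H_T)+\tau(H_F).\tag{5}$$

Given (5), apply the induction hypothesis to $H_T$ with $(\ell_i)_{i\in T}$, and to $H_F$ with $(\ell_i)_{i\in F}$. Adding the resulting inequalities shows that the union of the two partitions satisfies (3).

To prove (5), choose a basis $y$ of the span of $(\ell_i)_{i\in F}$, and extend it to a basis $(y,z)$ of the span of all the forms. Thus $K=\mathbb R(y,z)$. Since $\nu$ is trivial on $\mathbb R$, every linear form in $y$ has value greater than $\mu$.

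For $i\in T$, let $\bar\ell_i$ be obtained from $\ell_i$ by setting $y=0$. Then $\nu(\ell_i-\bar\ell_i)>\mu=\nu(\ell_i)$. Hence $\bar\ell_i\ne0$, and $\bar\ell_i/\ell_i$ is a unit of the valuation ring with residue 1. For $v\in\mathbb Z^E$ define

$$\operatorname{in}(v)=\prod_{i\in F}\ell_i^{v_i}\prod_{i\in T}\bar\ell_i^{\,v_i}.$$

Let $s=\tau(H_T)$ and $t=\tau(H_F)$. Choose integer vectors $v^1,\ldots,v^s\in H_T$ such that the functions $\ell^{v^j}$ are algebraically independent. Choose integer vectors $v^{s+1},\ldots,v^{s+t}\in H$ such that the $t$ functions $\prod_{i\in F}\ell_i^{v^j_i}$ are algebraically independent. This is possible by lifting vectors of $H_F$ and clearing denominators. We proceed in three steps.

(a) *The functions $\operatorname{in}(v^1),\ldots,\operatorname{in}(v^s)$ are algebraically independent.* Let $G$ be a nonzero real polynomial. Then $G(\ell^{v^1},\ldots,\ell^{v^s})$ is a nonzero element of $K_H$, so it has value 0 and nonzero residue. For $j\le s$, the functions $\operatorname{in}(v^j)$ and $\ell^{v^j}$ are units with the same residue. Hence $G(\operatorname{in}(v^1),\ldots,\operatorname{in}(v^s))$ also has nonzero residue.

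(b) *All $s+t$ functions $\operatorname{in}(v^j)$ are algebraically independent.* The first $s$ lie in $\mathbb R(z)$. The other $t$ are algebraically independent elements of $\mathbb R(y)$ multiplied by nonzero elements of $\mathbb R(z)$. They are therefore algebraically independent over $\mathbb R(z)$, and (a) gives the assertion.

(c) *All $s+t$ functions $\ell^{v^j}$ are algebraically independent.* Substituting $\varepsilon y$ for $y$ turns $\ell^v$ into a Laurent series in $\varepsilon$ with lowest term $\varepsilon^{v(F)}\operatorname{in}(v)$. Make this substitution in a nontrivial polynomial relation among the $\ell^{v^j}$. Since $\operatorname{in}(v+v')=\operatorname{in}(v)\operatorname{in}(v')$, the terms of lowest order give a nontrivial polynomial relation among the $\operatorname{in}(v^j)$. This contradicts (b).

This proves (5), and hence (3). Combining the inequalities in (3) with weights $1-\lambda$ and $\lambda$ gives

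$$\tau(H)\ge\lambda\dim H-(\lambda h(P)-e(P))\ge\lambda\dim H-\delta(\lambda).\qquad\square$$

### A.3 Proof of Lemma 3.3

Let $\pi$ arise from $(T_1,\ldots,T_s)$. Choose linear coordinates in $s$ groups, so that for each $j$ the first $j$ groups form a basis of the span of the forms indexed by $T_1\cup\dots\cup T_j$. The multidegree of a monomial in these coordinates is the vector of its degrees in the groups. Order multidegrees lexicographically, comparing the last entries first.

By triangularity, the largest multidegree in $\ell_i$ is $\mathbf 1_j$ when $i\in T_j$. Largest multidegrees add under multiplication, so the largest multidegree in $\ell^\alpha$ is $\pi(\alpha)$. Polynomials with distinct largest multidegrees are linearly independent. □

### A.4 Proof of Lemma 3.4

Let $a=\tau(H_t)$. By extending transcendence bases along the chain, choose integer vectors $v^1,\ldots,v^a$ such that the $\ell^{v^i}$ are algebraically independent and the first $\tau(H_j)$ vectors lie in $H_j$, for each $j$. Take a valuation $\nu$ of $\mathbb R(\ell_0,\ldots,\ell_n)$ that is trivial on $\mathbb R$ and has $\nu(\ell^{v^i})=\mathbf 1_i\in\mathbb Z^a$.

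Group the indices $i\in E$ into classes $T_1,\ldots,T_s$ according to the value $\nu(\ell_i)$, with the values ordered as $\mu_1>\dots>\mu_s$. A real combination of forms from classes before $T_j$ has value greater than $\mu_j$. Hence the partition is triangular. Let $\pi$ be its map.

Since $\nu(\ell^v)=\sum_jv(T_j)\mu_j$, the equation $\pi(v)=0$ implies $\nu(\ell^v)=0$. For $v=\sum_ic_iv^i$ with $c\in\mathbb Z^a$ we have $\nu(\ell^v)=c$. Therefore $\pi(v^1),\ldots,\pi(v^a)$ are linearly independent, and $\dim\pi(H_j)\ge\tau(H_j)$ for all $j$. □

### A.5 Proof of Theorem 3.5

We must show that $k^\lambda\le D(\beta)(q+1)^{\delta(\lambda)}$ for all $\lambda\in[0,1]$. For $\lambda=0$ this holds because no monomial vanishes on $X$. Fix $\lambda\in(0,1]$ and write $\delta=\delta(\lambda)$.

Let $\operatorname{pr}_i$ be the projection on coordinate $i$. For $\pi\in\Pi$ and $i\in E$ define

$$\psi_{\pi,i}(H)=\dim\pi(H)+\delta\dim\operatorname{pr}_i(H)-\lambda\dim H.$$

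The dimension of a linear image is submodular, $\dim H$ is modular, and $\delta\ge0$. Hence

$$\psi_{\pi,i}(H+H')+\psi_{\pi,i}(H\cap H')\le\psi_{\pi,i}(H)+\psi_{\pi,i}(H').\tag{6}$$

We claim that there are weights $\omega_{\pi,i}\ge0$ with sum 1 such that

$$\sum_{\pi,i}\omega_{\pi,i}\,\psi_{\pi,i}(H)\ge0\quad\text{for every subspace }H\subseteq\mathbb Q^E.\tag{7}$$

Suppose not. The vector $(\psi_{\pi,i}(H))_{\pi,i}$ takes only finitely many values as $H$ varies. By the minimax theorem, some finitely supported probability distribution on subspaces gives every $\psi_{\pi,i}$ a negative mean. As the inequalities are strict, we may take its probabilities to be rational. We obtain a list $H_1,\ldots,H_t$, with repetitions, such that

$$\sum_{j\le t}\psi_{\pi,i}(H_j)<0\quad\text{for all }\pi,i.\tag{8}$$

Among the lists of length $t$ satisfying (8), choose one maximizing $\sum_j(\dim H_j)^2$. Replacing two incomparable members by their sum and intersection would preserve (8), by (6), and would increase this quantity. So the list is a chain.

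The chain has a nonzero member, since $\psi_{\pi,i}(0)=0$. Choose $i$ so that $\operatorname{pr}_i$ is nonzero on the smallest such member, and choose $\pi$ by Lemma 3.4. By Prop. 3.2, every nonzero $H_j$ satisfies

$$\psi_{\pi,i}(H_j)\ge\tau(H_j)+\delta-\lambda\dim H_j\ge0.$$

This contradicts (8) and proves (7).

Inequality (7) is the hypothesis of (4) for the maps $\pi$ and $\operatorname{pr}_i$, with exponents $\omega_{\pi,i}/\lambda$ and $\delta\omega_{\pi,i}/\lambda$ respectively. We have $|\operatorname{pr}_i(\beta)|\le q+1$, and $|\pi(\beta)|\le D(\beta)$ by Lemma 3.3. Hence

$$k^\lambda\le\prod_{\pi,i}\Bigl(|\pi(\beta)|\,|\operatorname{pr}_i(\beta)|^\delta\Bigr)^{\omega_{\pi,i}}\le D(\beta)\,(q+1)^\delta.\qquad\square$$

### A.6 Proof of Lemma 3.6

Let $\lambda$ maximize $\lambda t-\delta(\lambda)$ on $[0,1]$. Call a partition optimal if it attains $\delta(\lambda)$. Let $h^-$ and $h^+$ be the least and greatest values of $h$ on optimal partitions. They are the left and right derivatives of $\delta$ at $\lambda$. Thus $h^-\le t$ if $\lambda>0$, and $t\le h^+$ if $\lambda<1$.

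If $\lambda=0$, the partition into singletons is optimal, so $h^-=0$. If $\lambda=1$, then $\{E\}$ is optimal, because

$$h(P)-e(P)=|E|-\sum_{S\in P}r(S)\le|E|-r(E),$$

and so $h^+=n$. In all cases $h^-\le t\le h^+$.

Take optimal partitions $P^-,P^+$ attaining $h^-,h^+$, and form the multiset of their blocks. While two of its sets intersect and are incomparable, replace them by their union and intersection. This terminates because $\sum|S|^2$ increases. The number of sets is unchanged, every element remains covered twice, and $\sum r(S)$ does not increase.

At the end, the distinct maximal sets form a partition $P'$. After one copy of each is removed, the remaining sets form a partition $P$ refining $P'$. We have

$$h(P)+h(P')=h^-+h^+,\qquad e(P)+e(P')\le e(P^-)+e(P^+).$$

Hence both $P$ and $P'$ are optimal. Every block of $P^+$ lies in a block of $P'$, so $h(P')\ge h^+$. It follows that $h(P')=h^+$ and $h(P)=h^-$.

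Choose $\theta\in[0,1]$ with $t=(1-\theta)h^-+\theta h^+$. Averaging the equations $\delta(\lambda)=\lambda h(P)-e(P)$ and $\delta(\lambda)=\lambda h(P')-e(P')$ with weights $1-\theta$ and $\theta$ gives the second identity. □

### A.7 Proof of Theorem 3.7

Put $Q=q+1$. Since $|\mathcal M_q|=\binom{q+n}{n}-n-1$, we have $|\mathcal M_q|\le Q^n$ and $Q^n=O(|\mathcal M_q|)$ for $q\ge2$. Apply Lemma 3.6 with $t=\log_Qk$. Write $h,e$ for the values on $P$ and $h',e'$ for those on $P'$. Then

$$k=Q^{h+\theta(h'-h)},\qquad\Phi(k,q)=Q^{e+\theta(e'-e)}.$$

Let $u=\lceil Q^\theta\rceil$, so that $Q^\theta\le u\le2Q^\theta$ and $u\le Q$.

We use the following count twice.

($*$) *Let $a_1,\ldots,a_j\in\{0,\ldots,q\}$ vary with $\lfloor(a_1+\dots+a_j)/u\rfloor$ fixed. Then the vector $(\lfloor a_i/u\rfloor)_{i\le j}$ takes at most $j(2Q/u)^{j-1}$ values.*

Indeed, each of its first $j-1$ entries takes at most $2Q/u$ values, and the sum of all its entries takes at most $j$ values.

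Divide the vectors $\alpha\in\mathbb N^E$ with $\alpha(E)=q$ into *cells* according to the data

$$\alpha(T)\quad(T\in P'),\qquad\lfloor\alpha(S)/u\rfloor\quad(S\in P).$$

*Number of cells.* The first part of the data takes at most $Q^{|P'|-1}=Q^{n-h'}$ values. Once it is fixed, apply ($*$) to the blocks of $P$ inside each $T\in P'$. Since $|P|-|P'|=h'-h$, the second part takes $O((Q/u)^{h'-h})$ values. The number of cells is therefore

$$Z=O\bigl(Q^{n-h}u^{h-h'}\bigr)=O(Q^n/k).$$

Take the $\lceil kZ/|\mathcal M_q|\rceil=O(1)$ cells containing the most elements of $\mathcal M_q$. Together they contain at least $k$ such elements. Let $\beta$ consist of $k$ of them. It remains to show that each cell spans a space of dimension $O(\Phi(k,q))$.

*Dimension of a cell.* For each $S\in P$, choose $I_S\subseteq S$ indexing a basis of the span of $(\ell_i)_{i\in S}$. Expand each factor of $\ell^\alpha$ in the basis of its block. This writes $\ell^\alpha$ as a combination of products whose exponents are supported on $\bigcup_SI_S$ and have the same sums $\alpha(S)$. These exponents lie in the same cell, so it suffices to consider them.

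Write such an exponent as $\alpha=u\xi+\eta$, with $\xi,\eta\in\mathbb N^E$ and all $\eta_i<u$. Applying ($*$) to each $I_S$ shows that $\xi$ takes $O((Q/u)^e)$ values within the cell.

Now fix $\xi$. For each $T\in P'$, the number $\eta(T)=\alpha(T)-u\xi(T)$ is fixed and less than $(n+1)u$. The products of $\eta(T)$ linear forms from a space of dimension $r(T)$ span a space of dimension at most $(\eta(T)+1)^{r(T)-1}$. Hence the forms $\ell^{u\xi}\ell^\eta$ with this $\xi$ span a space of dimension $O(u^{e'})$.

The whole cell thus spans a space of dimension $O(Q^eu^{e'-e})=O(\Phi(k,q))$. The bounds on $\kappa(k,q)$ follow from Lemma 2.2 and Thm. 3.5. □

### A.8 Proof of Corollary 3.8

We have $0\le\gamma\le1$, and $\gamma h(P)\le e(P)$ for every $P$. Hence $\delta(\gamma)=0$, and Thm. 3.5 gives $D(\beta)\ge k^\gamma$.

Let $S$ attain $\gamma$, and let $u\ge0$ be least with $\binom{u+|S|-1}{|S|-1}\ge k$. Then $u+1=O(k^{1/(|S|-1)})$. Take $k$ monomials of degree exactly $u$ in the variables indexed by $S$, set $x_0=1$, and multiply by $x_1^2$. The resulting monomials are distinct and nonlinear. On $X$ they span a space of dimension at most $(u+1)^{r(S)-1}=O(k^\gamma)$. □

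### A.9 Proof of Theorem 4.1

If $d=0$, then $p=0$ and there is nothing to prove. Otherwise let $U=\ker A$. If a polynomial of degree at least 2 agrees on $X$ with an affine function, its homogeneous part of top degree vanishes on $U$. Choose in each degree a maximal subset of $\beta$ that is independent on $U$. The union of these subsets is then independent on $X$ modulo affine functions. By Lemma 2.2, it suffices to prove that a set $\beta$ of monomials of a single degree $j$ spans on $U$ a space of dimension at least $\sum_{\alpha\in\beta}p^\alpha$.

*Scaling.* Let the columns of the $n\times d$ matrix $V$ be a basis of $U$. For a set $I$ of $d$ rows, $\det V_I\ne0$ exactly when $I$ is a nonbasis. For $y\in\mathbb R^n$, the Cauchy–Binet formula gives

$$\varphi(y):=\log\det\bigl(V^\top\operatorname{diag}(\exp y)V\bigr)-p^\top y=\log\sum_I(\det V_I)^2\exp(y(I))-p^\top y.$$

Since $p\in\mathcal P$, for each $y$ some nonbasis has $y(I)\ge p^\top y$. Thus $\varphi$ is bounded below. Its gradient therefore takes arbitrarily small values: consider minimizers of $\varphi(y)+\varepsilon\|y\|^2$ as $\varepsilon\to0$.

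We have $\partial\varphi/\partial y_i=G_{ii}-p_i$, where $G$ is the orthogonal projector onto $\operatorname{diag}(\exp(y/2))U$. Scaling the variables multiplies each monomial by a nonzero constant, so $\beta$ spans spaces of equal dimension on $U$ and on the range of $G$. By passing to the limit, it is enough to bound the latter dimension below by $\sum_{\alpha\in\beta}\prod_iG_{ii}^{\alpha_i}$.

*Trace bound.* For $|\alpha|=j$, let $\sigma_\alpha\in(\mathbb R^n)^{\otimes j}$ be the normalized sum of the standard basis tensors in which each index $i$ occurs $\alpha_i$ times. These vectors are orthonormal, and $\langle\sigma_\alpha,x^{\otimes j}\rangle$ is a positive multiple of $x^\alpha$.

A symmetric tensor $\sigma$ satisfies $G^{\otimes j}\sigma=0$ exactly when $\langle\sigma,(Gx)^{\otimes j}\rangle=0$ for all $x$. The dimension in question is therefore the rank of the matrix

$$\Gamma=\bigl(\langle\sigma_\alpha,G^{\otimes j}\sigma_{\alpha'}\rangle\bigr)_{\alpha,\alpha'\in\beta}.$$

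Since $G^{\otimes j}$ is an orthogonal projector, the eigenvalues of $\Gamma$ lie in $[0,1]$. Hence $\operatorname{rank}\Gamma\ge\operatorname{tr}\Gamma$.

Let $G[\alpha]$ be the positive semidefinite $j\times j$ matrix obtained by taking row and column $i$ of $G$ exactly $\alpha_i$ times. Its $i$-th diagonal block has all entries equal to $G_{ii}$, and so has permanent $\alpha_i!\,G_{ii}^{\alpha_i}$. Expanding the inner product and applying Lieb's inequality, we obtain

$$\Gamma_{\alpha\alpha}=\frac{\operatorname{per}G[\alpha]}{\prod_i\alpha_i!}\ge\prod_iG_{ii}^{\alpha_i}.$$

Summing over $\alpha\in\beta$ completes the proof. □

### A.10 Proof of Corollary 4.2

With $V$ as in A.9, the number $r(S\cup\{0\})-1$ is the rank of the rows $V_S$. By Edmonds' theorem [17], the convex hull of the incidence vectors of independent row sets is

$$\{p\ge0\mid p(S)\le\operatorname{rank}V_S\text{ for all }S\}.$$

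This polytope contains $(\rho,\ldots,\rho)$. Write this point as a convex combination of independent sets and extend each to a maximal one. The maximal independent sets are the nonbases, so we obtain $p\in\mathcal P$ with all $p_i\ge\rho$. As $\rho\le1$, Thm. 4.1 gives $\kappa(\beta)\ge\rho^q|\beta|$.

For the upper bound, let $S$ attain $\rho$, with $|S|=s$. Let $\beta$ consist of all monomials of $\mathcal M_q$ supported on $S$, so that $|\beta|\ge s^q/q!$. There is a set $I\subseteq S$ of size $\rho s$ such that, on $X$, every variable in $S$ is an affine function of those in $I$. By Lemma 2.2, $\kappa(\beta)$ is at most the number of monomials of $\mathcal M_q$ supported on $I$. This number is at most $\sum_{j=2}^q(\rho s)^j\le q(\rho s)^q$, and also at most $\binom{\rho s+q}{q}\le(\rho s+q)^q/q!$. Dividing by $|\beta|$ gives the two upper bounds. □
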